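\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VecM}{Vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SV}{\mathcal{S}_V}
\newcommand{\SVe}{\mathcal{S}_V^{\varsigma}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{A Short Proof of Asymptotic Normality in a Correlated Random Coefficient Panel Model with Time-Varying Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

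\begin{abstract}
Laage identifies the average partial effect in a random coefficient panel model with endogenous regressors, and proves that a three-step series estimator is $\sqrt n$ asymptotically normal. This paper gives a short proof of that theorem, for the same estimator and under weaker assumptions. The proof rests on one elementary lemma on least squares, applied first to the regression on the estimated control variables and then to the regression that produces them. It needs no empirical process theory, no sample splitting and no prior result on series estimators. It leads directly to the influence function, and it corrects a sign in the stated asymptotic variance.
\end{abstract}

\section{Introduction}

In a correlated random coefficient panel model, each unit has its own intercept and slope,
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\mu_i+\alpha_i+\epsilon_{it},\qquad i\le n,\ t\le T,
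\end{equation}
and these may depend on the regressors in any way. \citet{laage} also lets $\epsilon_{it}$ be correlated with the regressors through a vector of control variables. She identifies $\E(\mu_i)$ and constructs a series estimator of the mean slope among units whose regressors vary enough over time. We refer to the June 12, 2022 version of her paper, and prefix its statement numbers with L.

Identification (Result L4.1) takes a few lines, which we recall without claiming to improve them. The difficult theorem is asymptotic normality of the estimator (Result L5.5). Its proof, in Appendices H and I of that paper, has five parts:
\begin{enumerate}[noitemsep]
\item convergence rates for two-step series estimators and for their derivatives;
\item stochastic equicontinuity, through bracketing entropy as in \citet{clvk};
\item a term-by-term expansion of linear functionals of two-step estimators, extending \citet{npv};
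\item convergence of the variance of the resulting $n$-dependent influence function;
\item a Lindeberg condition and the delta method.
\end{enumerate}

We replace this with one lemma and two Taylor expansions. The lemma evaluates a weighted \emph{sample} average of the errors of a series regression. Since that average is never exchanged for an expectation, equicontinuity is not needed. Since the regressors in the lemma may depend on the sample in any way, it covers both nonparametric steps. The only outside tools are the Cauchy--Schwarz, Bessel and Markov inequalities, and the law of large numbers and central limit theorem for i.i.d.\ variables.

\medskip
\textit{\textbf{Related literature.}}
The model builds on \citet{ch92}, \citet{ab12} and \citet{gp12}. The estimator and the adjustment terms in its influence function are due to \citet{laage}, and we know of no other proof of her theorem. General results on generated regressors include \citet{mrs}, who treat local polynomial estimators by empirical process methods, and \citet{hlr}, who treat known functionals of two-step sieve estimators.

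Two ideas below are borrowed. The first is that least squares residuals are orthogonal to the regressors, so a series plug-in estimator already contains its own bias correction. It underlies the product form of the bias in \citet{n94} and \citet{nr18}. It also gives the numerical equality of plug-in and doubly robust estimators in \citet{robins}, \citet{bs} and, for recursive regressions, \citet{rs}. The second idea is that once a moment is corrected for the second step, a generated regressor matters only through the point at which the moment is evaluated. This goes back to \citet{hr13} and is developed by \citet{ep}, who use it to build different, cross-fitted estimators. Our contribution is to apply the first idea at the generated regressors, with a nonrandom weight function. The second idea then becomes a proof for the original estimator.

\medskip
Section \ref{sec:model} presents the model and the idea of the proof, Section \ref{sec:id} recalls identification, and Section \ref{sec:est} states the lemma and the theorem. Appendix \ref{app:proofs} proves them. Appendix \ref{app:compare} checks that the hypotheses of Result L5.5 imply ours.

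\section{Model \& Intuition}\label{sec:model}

We usually drop the index $i$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\En$ is the average over $i\le n$, and
\[
\|f\|_n=(\En\|f\|^2)^{1/2},\qquad \|f\|_{L^2}=(\E\|f\|^2)^{1/2}.
\]
The letter $C$ denotes constants that do not depend on $n$. The number of periods $T$ is fixed, $X=(x_1,\dots,x_T)'$ collects the regressors, and $Z=(z_1,\dots,z_T)'$ collects the instruments.

\begin{assumption}\label{a:cfa}
The vectors $(X_i,Z_i,\epsilon_i,\mu_i,\alpha_i)$ are i.i.d., and \eqref{eq:model} holds with $\E(\epsilon_t)=0$. For an identified function $V=(v_1',\dots,v_T')'$ of $(X,Z)$, we have $\E(\epsilon_t|X,V)=\E(\epsilon_t|V)$ for all $t$.
\end{assumption}

\subsection{First-Differencing}

A dot denotes the stacked first differences. With $g(V)=\E(\dot\epsilon|V)$ and $\dot u=\dot\epsilon-g(V)$,
\[
\dot y=\dot X\mu+g(V)+\dot u,\qquad \E(\dot u|X,V)=0 .
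\]
Let $Q$ be the Moore--Penrose inverse of $\dot X$, and let $M=I-\dot XQ$. The matrix $M$ is an orthogonal projection with $M\dot X=0$. Hence
\begin{equation}\label{eq:within}
M\dot y=Mg(V)+M\dot u,\qquad Q[\dot y-g(V)]=\mu+Q\dot u,
\end{equation}
where the second equality holds when $\dot X$ has full column rank. Define
\[
\M(v)=\E(M|V=v),\qquad k(v)=\E(M\dot y|V=v).
\]

\subsection{Removing the Two Regressions}

The estimator first obtains residuals $\hat V$. It then regresses $w=(M\dot y,\VecM M)$ on functions of $\hat V$, to estimate $h=(k,\VecM\M)$ by $\hat h$. We undo these regressions in reverse order.

\step{Step 1:} To first order, $\hat h$ enters the estimator through an average $\En[a\,(\hat h-h)(\hat V)]$ with some weight $a$. For any function $a^*$ in the span of the basis, the normal equations give the exact identity
\begin{equation}\label{eq:identity}
\En[a\,(\hat h-h)(\hat V)]=\En\big[a^*(\hat V)\{w-h(\hat V)\}\big]+\En\big[\{a-a^*(\hat V)\}(\hat h-h)(\hat V)\big].
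\end{equation}
If $a^*$ is the population projection of $a$ on the basis, the last term is a product of two small errors. The other term on the right no longer contains $\hat h$.

\step{Step 2:} What remains is an average of smooth functions evaluated at $\hat V$. Expanding around $V$ gives a weighted average of first-stage regression errors, to which the same identity applies.

\section{Identification}\label{sec:id}

The following statement and its proof are those of Result L4.1.

\begin{result}\label{r:id}
Let Assumption \ref{a:cfa} hold. Suppose that almost surely $\dot X$ has full column rank and $\M(V)$ is invertible, and that $\mu$, $\dot u$, $Q\dot u$ and $Qg(V)$ are integrable. Then $g(V)=\M(V)^{-1}k(V)$ almost surely, and $\E(\mu)=\E(Q[\dot y-g(V)])$ is identified.
\end{result}

\begin{proof}
The matrices $M$ and $Q$ are functions of $X$, so $\E(M\dot u|V)=0$ and $\E(Q\dot u)=0$. Conditioning the first equality of \eqref{eq:within} on $V$ gives $k(V)=\M(V)g(V)$. Taking expectations in the second gives $\E(\mu)$.
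\end{proof}

\section{Estimation}\label{sec:est}

As in \citet{laage}, split $x_t$ into $x_t^{ex}$ and $x_t^{en}\in\R^{d_2}$, put $\xi_t=(x_t^{ex},z_t)$, and let the control variables be given by
\begin{equation}\label{eq:first}
x_t^{en}=b_t(\xi_t)+v_t,\qquad \E(v_t|\xi_t)=0 .
\end{equation}
Fix $\delta_0\ge0$ and set
\[
\delta=\mathbf 1\{\det(\dot X'\dot X)>\delta_0\},\qquad Q^\delta=\delta Q,\qquad \Phi=\E(\delta).
\]
The parameter to be estimated is $\theta=\E(\mu|\delta=1)$.

\subsection{Definition of the estimators}

The support $\SV$ of $V$ is a compact box, and $\SVe$ is that box enlarged by $\varsigma>0$ on each side. Let $\tau:\R^{Td_2}\to\SVe$ be twice continuously differentiable, with bounded first and second derivatives, and with $\tau(v)=v$ and $\partial\tau(v)=I$ on $\SV$. The smooth trimming function used in Result L5.5 has these properties. Stack
\[
w=\begin{pmatrix}M\dot y\\ \VecM M\end{pmatrix},\qquad h(v)=\E(w|V=v)=\begin{pmatrix}k(v)\\ \VecM\M(v)\end{pmatrix}.
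\]
Let $r_t$ be a vector of $L$ functions of $\xi_t$, and let $p$ be a vector of $K$ twice continuously differentiable functions on $\SVe$. Both depend on $n$. The estimator is computed as follows.
\begin{enumerate}[noitemsep]
\item Regress $x_t^{en}$ on $r_t(\xi_t)$ to get $\hat b_t$. Stack the residuals $\tilde v_t=x_t^{en}-\hat b_t(\xi_t)$ in $\tilde V$, and put $\hat V=\tau(\tilde V)$.
\item Regress $w$ on $p(\hat V)$ to get $\hat h$, with blocks $\hat k$ and $\VecM\hat\M$. Put $\hat g=\hat\M^{-1}\hat k$.
\item Put $\hat\mu=\En\big(Q^\delta[\dot y-\hat g(\hat V)]\big)/\En(\delta)$.
\end{enumerate}
The proof shows that all the inverses exist with probability approaching one.

\subsection{A lemma on least squares}

The notation in this lemma is generic, and all its objects except $C$ may depend on $n$.

\begin{lemma}\label{lem}
Let $(U_i,w_i,a_i)_{i\le n}$ be i.i.d.\ in $\mathcal U\times\R\times\R$, with $\E(w^2|U)\le C$ and $\E(a^2)\le C$. Let $h:\mathcal U\to\R$ satisfy $\E(w|U)=h(U)$. Let $p:\mathcal U\to\R^N$ and $\pi\in\R^N$ satisfy
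\[
\E[p(U)p(U)']=I,\qquad \sup_{\mathcal U}\|p\|\le\zeta,\qquad \sup_{\mathcal U}|h-\pi'p|=o(n^{-1/2}).
\]
Let $\hat U_1,\dots,\hat U_n$ be any random points of $\mathcal U$ such that, for a nonrandom $\eta\ge\sqrt{N/n}$,
\[
\|p(\hat U)-p(U)\|_n=\OP(\eta),\qquad \sqrt n\,\zeta\eta^2\to0 .
\]
Let $\hat h=\hat\pi'p$ be the least squares fit of $w$ on $p(\hat U)$, and let $a^*=\E[a\,p(U)]'p$. Then
\begin{enumerate}[label=(\roman*)]
\item $\|(\hat h-h)(\hat U)\|_n=\OP(\eta)$ and $\sup_{\mathcal U}|\hat h-h|=\OP(\zeta\eta)=\oP(1)$;
\item $\En[a\,(\hat h-h)(\hat U)]=\En\big[a^*(\hat U)\{w-h(\hat U)\}\big]+\oP(n^{-1/2})$.
\end{enumerate}
\end{lemma}

We call $a^*$ the projection of $a$. Applied entry by entry, the lemma covers vectors $w$ and matrices $a$ of fixed dimensions. It places no restriction on the dependence between the $\hat U_i$ and the sample.

\subsection{Asymptotic normality}

Write $|f|_j$ for the largest supremum on $\SV$ of the norms of the derivatives of $f$ of order $0$ to $j$, and $|f|_j^\varsigma$ for the same quantity on $\SVe$. Write $\partial_t$ for the Jacobian with respect to $v_t$. Define
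\begin{align*}
A(v)&=\E(Q^\delta|V=v)\,\M(v)^{-1}, & \lambda(v)&=\big(A(v),\ -g(v)'\otimes A(v)\big),\\
\tilde Q&=Q^\delta-A(V)M, & D_t(\xi_t)&=\E\big[\tilde Q\,\partial_tg(V)\,\big|\,\xi_t\big].
\end{align*}

\begin{assumption}\label{a:model}\
\begin{enumerate}[noitemsep,nolistsep]
\item $h$ has a twice continuously differentiable extension to $\SVe$, with $\M$ invertible on $\SVe$. The function $\lambda$ is continuously differentiable on $\SV$, and each $b_t$ is bounded.
\item $\E(\dot u|X,Z)=0$, $\E(\|\dot u\|^2|X,Z)\le C$, $\E\|Q^\delta\|^2<\infty$, $\E\|\mu\|^2<\infty$ and $\Phi>0$.
\end{enumerate}
\end{assumption}

We keep the letter $h$ for the extension, and set $g=\M^{-1}k$ on all of $\SVe$.

\begin{assumption}\label{a:sieve}
The bases are normalized so that $\E[r_t(\xi_t)r_t(\xi_t)']=I$ and $\E[p(V)p(V)']=I$. With $\zeta_r=\max_t\sup\|r_t\|$ and $\zeta_j=|p|_j^\varsigma$, the following hold.
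\begin{enumerate}[noitemsep,nolistsep]
\item There are coefficient matrices $\beta_t$ and $\pi$ with $\sup\|b_t-\beta_t'r_t\|=o(n^{-1/2})$ and $|h-\pi'p|_0^\varsigma=o(n^{-1/2})$.
\item For each entry $\ell$ of $\lambda$ there is a vector $\iota$ with $\zeta_1|\ell-\iota'p|_1\to0$. The $L^2$ distance from each entry of $D_t$ to the span of $r_t$ tends to zero.
\item $(\zeta_r+\zeta_0\zeta_1^2+\zeta_2)\,L/\sqrt n\to0$.
\end{enumerate}
\end{assumption}

\begin{result}\label{r:main}
Let \eqref{eq:first} and Assumptions \ref{a:cfa}, \ref{a:model} and \ref{a:sieve} hold, and define
\[
\psi=\delta(\mu-\theta)+\tilde Q\dot u+\sum_{t=1}^TD_t(\xi_t)\,v_t,\qquad \Xi=\Var(\psi).
\]
Then
\[
\sqrt n\,(\hat\mu-\theta)=\frac1{\Phi\sqrt n}\sum_{i=1}^n\psi_i+\oP(1)\ \to^d\ \mathcal N(0,\Phi^{-2}\,\Xi).
\]
In particular, this holds under the hypotheses of Result L5.5.
\end{result}

\begin{note}
Several hypotheses of Result L5.5 are not needed: the lower bound on the H\"older exponent in Assumption L5.7, the fourth moments in Assumption L5.8, nonsingularity of the variance, and approximation of the derivatives of $h$. Its restrictions on the growth of $K$ and $L$ are replaced by Assumption \ref{a:sieve}(3).
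\end{note}

\begin{note}
\citet{laage} expresses the variance through $s=\psi+\theta(\delta-\Phi)$ and $\Omega_0=\Var(s)$. In that notation,
\[
\Xi=\Omega_0-\E[(\delta-\Phi)s]\,\theta'-\theta\,\E[(\delta-\Phi)s]'+\Phi(1-\Phi)\,\theta\theta' .
\]
In the version we cite, Result L5.5 has plus signs on the two cross terms. The slip occurs in the first display of its proof, where $\theta(\Phi-\En\delta)$ becomes $\theta(\En\delta-\Phi)$. To see directly that the plus signs cannot be right, add a constant vector $c$ to every $\mu_i$. This changes neither $\hat\mu-\theta$ nor $\psi$. But the formula with plus signs equals $\Var(\psi+2\theta(\delta-\Phi))$, which is unbounded in $c$ when $0<\Phi<1$.
\end{note}

\section{Conclusion}

Asymptotic normality of Laage's estimator follows from the normal equations of its two regressions, taken in reverse order. The argument relies on unpenalized least squares, so it does not cover kernel or penalized first steps. As in the original theorem, the threshold $\delta_0$ is held fixed.

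\appendix

\section{Proofs of Results in Section \ref{sec:est}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
Inside averages, write $p$ for $p(U)$ and $\hat p$ for $p(\hat U)$. We have $\zeta^2\ge\E\|p\|^2=N\ge1$ and $\sqrt n\,\eta\ge1$. So the rate condition implies $\zeta\eta\to0$ and $\sqrt n\,\eta^2\to0$.

\step{Gram matrices.} First,
\[
\E\|\En(pp')-I\|^2\le\E\|p\|^4/n\le\zeta^2N/n\le(\zeta\eta)^2\to0 .
\]
Also $\big|\,\|c'\hat p\|_n-\|c'p\|_n\big|\le\|\hat p-p\|_n=\oP(1)$ for all unit vectors $c$. Hence, with probability approaching one, all eigenvalues of $\En(pp')$ and $\En(\hat p\hat p')$ lie in $[1/4,4]$. We work on this event. For any scalars $f_1,\dots,f_n$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:cs}
\|\En(\hat pf)\|=\sup_{\|c\|=1}\En(c'\hat p\,f)\le2\|f\|_n,\qquad\text{and likewise}\quad\|\En(pf)\|\le2\|f\|_n .
\end{equation}

\step{Replacing $\hat p$ by $p$.} Let $\kappa=\E(ap)$, and let $(f,c)$ be either $(w,\pi)$ or $(a,\kappa)$. We have $\|\pi\|=\|\pi'p\|_{L^2}\le\|w\|_{L^2}+o(1)$, and $\|\kappa\|\le\|a\|_{L^2}$ by Bessel's inequality. In both cases, therefore, $\|c\|$ and $\|f-c'p\|_{L^2}$ are bounded. Now
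\begin{align}
\En[\hat p(f-c'\hat p)]&=\En[p(f-c'p)]+\En[(\hat p-p)(f-c'p)]-\En[\hat p\,c'(\hat p-p)]\nonumber\\
&=\En[p(f-c'p)]+\OP(\eta),\label{eq:swap}
\end{align}
by Cauchy--Schwarz for the second term and \eqref{eq:cs} for the third.

\step{Part (i).} Take $(f,c)=(w,\pi)$. The average $\En[p\{w-h(U)\}]$ has mean zero and second moment at most $CN/n\le C\eta^2$. By \eqref{eq:cs}, $\En[p\{h(U)-\pi'p\}]=\oP(n^{-1/2})$. Thus \eqref{eq:swap} gives
\[
\hat\pi-\pi=[\En(\hat p\hat p')]^{-1}\,\En[\hat p(w-\pi'\hat p)]=\OP(\eta).
\]
Since $\hat h-h=(\hat\pi-\pi)'p+(\pi'p-h)$ on $\mathcal U$, part (i) follows.

\step{Part (ii).} Take $(f,c)=(a,\kappa)$. By the choice of $\kappa$, the average $\En[p(a-\kappa'p)]$ has mean zero, and its second moment is at most $C\zeta^2/n$. Thus \eqref{eq:swap} gives
\[
\En[\hat p(a-\kappa'\hat p)]=\OP(\zeta/\sqrt n+\eta).
\]
The normal equations say that $\En[\hat p\{w-\hat h(\hat U)\}]=0$. So, as in \eqref{eq:identity}, the difference between the two averages in (ii) equals
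\[
\En\big[(a-\kappa'\hat p)(\hat h-h)(\hat U)\big]
=(\hat\pi-\pi)'\,\En[\hat p(a-\kappa'\hat p)]+\En\big[(a-\kappa'\hat p)\{\pi'\hat p-h(\hat U)\}\big].
\]
The first term is $\OP(\zeta\eta/\sqrt n+\eta^2)=\oP(n^{-1/2})$. The second is at most $(\|a\|_n+2\|\kappa\|)\,o(n^{-1/2})=\oP(n^{-1/2})$ in absolute value.
\end{proof}

\begin{proof}[Proof of Result \ref{r:main}]
Put $\Delta=\sqrt{L/n}$ and $\eta=\zeta_1\Delta$. Since $\zeta_2\ge\zeta_1\ge\zeta_0\ge\sqrt K$, we have $\eta\ge\Delta$ and $\eta\ge\sqrt{K/n}$. Assumption \ref{a:sieve}(3) says exactly that
\begin{equation}\label{eq:rates}
\zeta_r\Delta^2+\zeta_0\eta^2+\zeta_2\Delta^2=o(n^{-1/2}).
\end{equation}

\step{Step 1: The lemma applies to both regressions.}
The variable $x_t^{en}$ is bounded. So the lemma applies to each first-stage regression, with $\hat U=U=\xi_t$ and rate $\Delta$. As $\tilde v_t-v_t=-(\hat b_t-b_t)(\xi_t)$, part (i) gives
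\begin{equation}\label{eq:Vrate}
\|\tilde V-V\|_n=\OP(\Delta),\qquad \max_i\|\tilde V_i-V_i\|=\OP(\zeta_r\Delta).
\end{equation}
The map $\tau$ is Lipschitz and fixes $V$, so $\|\hat V-V\|_n=\OP(\Delta)$. The set $\SVe$ is convex, so $\|p(\hat V)-p(V)\|_n=\OP(\eta)$. By \eqref{eq:within}, $\E(\|w\|^2|X,Z)\le C$. Hence the lemma also applies to the second regression, with $\mathcal U=\SVe$, $U=V$, $\hat U=\hat V$ and rate $\eta$. For $e=(\hat h-h)(\hat V)$ it gives
\[
\|e\|_n=\OP(\eta),\qquad\max_i\|e_i\|=\OP(\zeta_0\eta)=\oP(1).
\]

\step{Step 2: Removing $\hat h$.}
The map $(k,\VecM\M)\mapsto\M^{-1}k$ has bounded second derivatives on a neighborhood of the compact set $h(\SVe)$. Its Jacobian at $h(v)$ is
\[
J(v)=\big(\M(v)^{-1},\ -g(v)'\otimes\M(v)^{-1}\big),
\]
which is Lipschitz in $v$. With probability approaching one, therefore, for every unit $\hat\M(\hat V)$ is invertible and
\[
\|\hat g(\hat V)-g(\hat V)-J(V)e\|\le C\|e\|\,(\|e\|+\|\hat V-V\|).
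\]
Multiplied by $\|Q^\delta\|$ and averaged, the right side is at most
\[
C\,\|Q^\delta\|_n\,\max_i\|e_i\|\,(\|e\|_n+\|\hat V-V\|_n)=\OP(\zeta_0\eta^2)=\oP(n^{-1/2}).
\]
Apply part (ii) of the lemma to $\En[Q^\delta J(V)e]$. The weight $a=Q^\delta J(V)$ has $\E(a|V)=\lambda(V)$, so its projection is that of $\lambda(V)$. Call it $\lambda_K$. We obtain
\begin{equation}\label{eq:reduced}
\En(\delta)\,(\hat\mu-\theta)=\En[F_K(\hat V)]+\oP(n^{-1/2}),
\end{equation}
where, for each unit and for $v\in\SVe$,
\[
F_K(v)=Q^\delta[\dot y-g(v)]-\delta\theta-\lambda_K(v)[w-h(v)].
\]

\step{Step 3: The limit of $F_K$.}
Define $F$ on $\SV$ in the same way, with $\lambda$ in place of $\lambda_K$. Since $k=\M g$, we have $\lambda(v)h(v)=0$, and so
\[
F(v)=[Q^\delta-A(v)M]\,[\dot y-g(v)]-\delta\theta .
\]
By \eqref{eq:within}, the derivative of $F$ at $V$ in any coordinate is $-\tilde Q\,\partial g(V)-\partial A(V)M\dot u$. It is square integrable, and its last term has mean zero given $(X,Z)$. Therefore
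\begin{equation}\label{eq:F}
F(V)=\delta(\mu-\theta)+\tilde Q\dot u,\qquad \E[-\partial_tF(V)\,|\,\xi_t]=D_t(\xi_t).
\end{equation}

Let $\ell$ and $\ell_K$ be corresponding entries of $\lambda$ and $\lambda_K$, and take $\iota$ from Assumption \ref{a:sieve}(2). The function $\ell_K-\iota'p$ is the projection of $\ell-\iota'p$. By Bessel's inequality, its coefficient vector has norm at most $|\ell-\iota'p|_0$. Hence $|\ell_K-\ell|_1\le(1+\zeta_1)|\ell-\iota'p|_1\to0$. As $F_K-F=(\lambda-\lambda_K)(w-h)$, it follows that
\begin{equation}\label{eq:L2}
\|F_K(V)-F(V)\|_{L^2}\to0,\qquad\|\partial_tF_K(V)-\partial_tF(V)\|_{L^2}\to0 .
\end{equation}

\step{Step 4: Removing $\hat V$.}
By Bessel's inequality again, $|\lambda_K|_2^\varsigma\le C\zeta_2$. The second derivatives of $F_K\circ\tau$ are thus bounded on $\R^{Td_2}$ by $C\|Q^\delta\|+C\zeta_2(1+\|w\|)$. Since $\tau(V)=V$ and $\partial\tau(V)=I$, Taylor's formula gives
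\begin{equation}\label{eq:taylor}
\En[F_K(\hat V)]=\En[F_K(V)]+\sum_{t=1}^T\En\big[-\partial_tF_K(V)\,(\hat b_t-b_t)(\xi_t)\big]+R,
\end{equation}
where
\[
\|R\|\le C\|Q^\delta\|_n\max_i\|\tilde V_i-V_i\|\,\|\tilde V-V\|_n+C\zeta_2\,\En\big[(1+\|w\|)\|\tilde V-V\|^2\big].
\]
The variables $(X_i,Z_i)_{i\le n}$ determine every $\tilde V_i-V_i$. Given them, the last average has expectation at most $C\|\tilde V-V\|_n^2$. By the conditional Markov inequality, \eqref{eq:Vrate} and \eqref{eq:rates}, we get $R=\OP(\zeta_r\Delta^2+\zeta_2\Delta^2)=\oP(n^{-1/2})$.

Now apply part (ii) of the lemma to the $t$th first-stage regression, with $a=-\partial_tF_K(V)$. These weights are i.i.d.\ because $\lambda_K$ is nonrandom, and they are bounded in $L^2$ by \eqref{eq:L2}. Let $D_{t,n}$ be their projection on $r_t$. Then \eqref{eq:reduced} and \eqref{eq:taylor} become
\begin{equation}\label{eq:psin}
\En(\delta)\,(\hat\mu-\theta)=\En(\psi_n)+\oP(n^{-1/2}),\qquad\psi_n=F_K(V)+\sum_{t=1}^TD_{t,n}(\xi_t)\,v_t .
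\end{equation}

\step{Step 5: Conclusion.}
By \eqref{eq:F}, $-\partial_tF(V)$ and $D_t(\xi_t)$ have the same projection on $r_t$, say $D_t^*$. Projection is a contraction in $L^2$, so \eqref{eq:L2} and Assumption \ref{a:sieve}(2) give
\[
\|D_{t,n}-D_t\|_{L^2}\le\|\partial_tF_K(V)-\partial_tF(V)\|_{L^2}+\|D_t^*-D_t\|_{L^2}\to0 .
\]
As $v_t$ is bounded, \eqref{eq:F} and \eqref{eq:L2} now yield $\|\psi_n-\psi\|_{L^2}\to0$. Moreover $\psi_n-\psi$ has mean zero, since $\E[w-h(V)|V]=0$ and $\E(v_t|\xi_t)=0$. Thus
\[
\E\big\|\sqrt n\,\En(\psi_n-\psi)\big\|^2=\|\psi_n-\psi\|_{L^2}^2\to0,
\]
and $\psi$ may replace $\psi_n$ in \eqref{eq:psin}. By Assumption \ref{a:model}, $\psi$ has mean zero and finite variance. Finally, $\En(\delta)\to\Phi>0$ in probability. The central limit theorem and Slutsky's lemma give the limit. The last sentence of the result is proved in Appendix \ref{app:compare}.
\end{proof}

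\section{Comparison of the Assumptions}\label{app:compare}

We show that the hypotheses of Result L5.5 imply ours. Only the assumptions and definitions of \citet{laage} are used. Assumption \ref{a:cfa} is Assumption L3.1.

\step{Assumption \ref{a:model}.}
By L5.5(1), $\M$ and $g$ are twice continuously differentiable, and hence so is $k=\M g$. The extensions of $\M$ and $k$ are twice continuously differentiable by their definition in Section L5.3.1. Assumption L5.7 makes $b_t$ bounded and $\M$ invertible on $\SVe$. Our $\lambda$ is her $(\lambda_k,\lambda_M)$, which is continuously differentiable by L5.6(1). The moment conditions are in L5.5(7) and L5.6(3). Assumption L5.8 requires $\Var(\delta)>0$, so $\Phi>0$.

\step{Normalization.}
Assumption L5.5(4) provides linear transformations of the bases whose second moment matrices have eigenvalues bounded away from zero. Multiply each by the inverse square root of its second moment matrix. This normalizes the bases without changing their spans or the estimator. In terms of the bounds $a_1(L)$, $b_1(K)$, $b_2(K)$, $b_3(K)$ of L5.5(6),
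\[
1\le\zeta_r\le Ca_1(L),\qquad1\le\zeta_j\le Cb_{j+1}(K),\quad j=0,1,2 .
\]

\step{Assumption \ref{a:sieve}(1).}
By L5.5(3), the uniform approximation errors of $b_t$ and $h$ are $O(L^{-\gamma_1})$ and $O(K^{-\gamma_2})$. Condition L5.5(6) includes $b_2(K)\sqrt nL^{-\gamma_1}\to0$ and $\sqrt nK^{-\gamma_2}\to0$.

\step{Assumption \ref{a:sieve}(2).}
By L5.6(1)--(2), $\lambda$ is approximated in $|\cdot|_1$ with error $O(K^{-\gamma_3})$, and $b_2(K)K^{-\gamma_3}\to0$. For $D_t$, let $\lambda^j$ be the $j$th column of $\lambda$ and put $\rho_j=\E(w_j|X,Z)-h_j(V)$. Differentiate
\[
F(v)=Q^\delta[\dot y-g(v)]-\delta\theta-\lambda(v)[w-h(v)]
\]
in one coordinate of $v_t$. By \eqref{eq:F}, whose derivation does not use Assumption \ref{a:sieve}, the corresponding column of $D_t$ is
\[
\E[Q^\delta\partial g(V)|\xi_t]+\sum_j\E[\rho_j\,\partial\lambda^j(V)|\xi_t]-\sum_j\E[\lambda^j(V)\,\partial h_j(V)|\xi_t].
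\]
Assumption L5.6(1) requires each of these finitely many terms to be approximable in $L^2$ by the span of $r_t$.

\step{Assumption \ref{a:sieve}(3).}
With $\Delta_n=\sqrt{L/n}+L^{-\gamma_1}$, the two rate conditions in the statement of Result L5.5 imply $a_1(L)\Delta_n=o(n^{-1/4})$ and $b_2(K)^2\Delta_n=o(n^{-1/4})$. Squaring gives $(\zeta_r^2+\zeta_1^4)L/\sqrt n\to0$. This controls the first two terms, since $\zeta_r\le\zeta_r^2$ and $\zeta_0\zeta_1^2\le\zeta_1^4$. For the third term, L5.5(6) includes $b_3(K)L/\sqrt n\to0$. \qed

\end{document}
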